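\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CBG}{\textsf{CBG}}
\newcommand{\SMD}{\textsf{SMD}}
\newcommand{\BSG}{\textsf{BSG}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1.}}

\title{The Minimax Tracking Regret of\\ Bandit Submodular Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ robots, each with $K$ actions, that maximize a changing submodular objective and can evaluate it only on the actions they execute. Xu, Lin, and Tzoumas bound the $1/2$-approximate tracking regret of this problem by $\tilde O(\sqrt{NTK(\Delta+N)})$, where $T$ is the horizon and $\Delta$ counts the changes of the optimal actions. We determine the minimax regret up to absolute constants, for $K\ge3$, large teams, and $\Delta\ge2N$, at every ratio from $1/2$ to the offline limit $\alpha_K=1-(1-1/K)^K$. At ratio $\alpha_K-\eps$, one change costs $\Theta((K/\eps)\ln(1/\eps))$ if $\eps\ge1/K$, and $\Theta(K^2\ln K+K^{3/2}/\sqrt\eps)$ otherwise. Over long horizons, the regret is therefore $\Theta(K\Delta)$ at ratio $1/2$, $\Theta(\Delta K^2\ln K)$ at ratio $1-1/e$, and $\Theta(K\Delta^{2/3}(NT)^{1/3})$ at ratio $\alpha_K$. The upper bounds hold for teams of any size, against adaptive environments, with one function evaluation per robot per step. The lower bounds come from an environment that keeps the optimal actions hidden while changing them rarely.
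\end{abstract}

\section{Introduction}

Robot teams that follow targets, build maps, or patrol an area repeatedly face the problem
\begin{equation}\label{eq:intro}
\max_{a_1\in\V_1,\dots,a_N\in\V_N} f_t(\{a_1,\dots,a_N\}),\qquad t=1,2,\dots,
\end{equation}
where $\V_i$ holds the $K$ actions of robot $i$ and $f_t$ measures the information gathered at step $t$. Since sensors overlap, $f_t$ is typically submodular. If $f_t$ is known, Sequential Greedy obtains half of the optimum~\cite{fisher}. Measured continuous greedy~\cite{fns} approaches the fraction
\[
\alpha_K\triangleq1-(1-1/K)^K>1-1/e,
\]
and exceeding it by a constant takes exponentially many evaluations of $f_t$~\cite{msv}. Two obstacles keep robots from using these methods directly.

\paragraph{Unpredictable Environments}
The robots may have to act before $f_t$ is revealed. Their loss against a fraction of the changing optimum is then called \emph{tracking regret}. Bounds that grow as the square root of the horizon times the number of changes are known at ratio $1/2$~\cite{osg} and at ratio $1-1/e$~\cite{spl}, and they improve when forecasts are accurate~\cite{odog}. These methods evaluate actions that were not executed.

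\paragraph{Partially Observable Environments}
With limited sensing, only executed actions can be evaluated. For this setting, Xu, Lin, and Tzoumas~\cite{bsg} introduce Bandit Sequential Greedy (\BSG). Their main result~\cite[Theorem~2]{bsg} bounds its $1/2$-approximate tracking regret by
\begin{equation}\label{eq:old}
\tilde O\big(\sqrt{NTK(\Delta+N)}\big)
\end{equation}
plus a confidence term, where $\Delta$ is the total number of changes in the robots' optimal actions. Other work observes only one value per step, which is less feedback, and obtains $\tilde O(T^{2/3})$ regret at ratio $1-1/e$ against a \emph{fixed} solution~\cite{wan,wanzhang,quinn}. It is also known that giving up part of an attainable ratio can reduce or remove the dependence on $T$, for bandits~\cite{auer}, for shifting comparators~\cite{foster,lykouris}, and for submodular bandits~\cite{quinn}. These results do not determine what a change of the optimum must cost. The lower bounds in~\cite{tajdini} concern a different, greedy benchmark.

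\head{Goal} We seek the smallest possible tracking regret in the model of~\cite{bsg}, as a joint function of $N$, $K$, $T$, $\Delta$, and the approximation ratio.

\head{Contributions} We show that, at ratio $\alpha_K-\eps$, the cost of one change is of order
\begin{equation}\label{eq:Lambda}
\Lambda(\eps)\triangleq
\begin{cases}
\dfrac K\eps\Big(1+\ln\dfrac1\eps\Big), & 1/K\le\eps\le1/2,\\[2mm]
K^2\ln K+\dfrac{K^{3/2}}{\sqrt\eps}, & 0<\eps\le1/K.
\end{cases}
\end{equation}
Our algorithm, \emph{Clocked Bandit Greedy} (\CBG), has three properties.
\begin{itemize}
\item \emph{Computational Complexity}: it makes one evaluation per robot per step, as \BSG{} does (Section~\ref{sec:complexity}).
\item \emph{Approximation Performance}: its regret at ratio $\alpha_K-\eps$ is $O(\Lambda(\eps)(\Delta+N))$, without knowledge of $T$ or $\Delta$ (Theorem~\ref{th:upper}). At ratio $1/2$ this gives the minimum of $NT$ and $K(\Delta+N)$, where \eqref{eq:old} is their geometric mean. At ratio $\alpha_K$, a tuned $\eps$ gives regret growing as $T^{1/3}$.
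\item \emph{Optimality}: for large teams, every term of \eqref{eq:Lambda} is necessary, including the logarithms (Theorem~\ref{th:lower}). This yields the minimax regret (Corollary~\ref{cor:minimax}).
\end{itemize}

The sharp rate rests on two technical contributions.

\quad\emph{1)} Each robot runs a mirror descent whose steps are paid for, one coordinate at a time, by slack in the approximation argument. This slack grows quadratically as the robot's distribution leaves the uniform one. Using it turns $1/\eps$ into $1/\sqrt\eps$ near the limit. The approximation argument itself combines known ideas: the trajectory of measured continuous greedy~\cite{fns}, the exponential weighting of non-oblivious search~\cite{fw,boost}, and a random order akin to the random colors of~\cite{sgk}.

\quad\emph{2)} We extend the symmetry-gap method~\cite{msv,vondrak} to hide an optimum about which the robots have partial knowledge, at a cost only quadratic in the bias of their beliefs (Lemma~\ref{lem:hide}). We then build an environment that keeps this bias small with few changes.

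\section{Bandit Submodular Coordination}

We use the following notation:
\begin{itemize}
\item $f(a\,|\,S)\triangleq f(S\cup\{a\})-f(S)$ is a marginal gain;
\item $\one(\cdot)$ is the indicator of an event, and $\|\cdot\|$ is the Euclidean norm;
\item $c,C>0$ and the constants in $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ are absolute.
\end{itemize}

\head{Agents and Actions} Robot $i\in\{1,\dots,N\}$ has a set $\V_i$ of $K\ge2$ actions. The sets are disjoint, with union $\V$. A \emph{joint action} contains one element of each $\V_i$. Smaller action sets can be padded with copies of an action.

\begin{definition}[Admissible Objective]
A function $f:2^\V\to\mathbb R$ is \emph{admissible} if $f(\emptyset)=0$ and
$1\ge f(a\,|\,S)\ge f(a\,|\,S')\ge0$ for all $a\in\V$ and $S\subseteq S'\subseteq\V$.
\end{definition}

Thus $f$ is normalized, non-decreasing, and submodular. The upper bound $1$ is the scaling under which the rewards of \BSG{} lie in $[0,1]$ for every ordering of the robots. Joint actions have value at most $N$.

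\head{Environment} Before step $t$, the environment fixes an admissible $f_t$ and a joint action $O_t=\{o_{1,t},\dots,o_{N,t}\}$ that maximizes it. It may randomize and may use the whole past. It does not see the robots' random draws for step $t$.

\begin{problem}[Bandit Submodular Coordination~\cite{bsg}]\label{pr}
At each step $t$, the robots execute a joint action $A_t=\{a_{1,t},\dots,a_{N,t}\}$ without knowing $f_t$ or $O_t$. Afterwards they may evaluate $f_t$ on subsets of $A_t$. They aim to maximize $\sum_tf_t(A_t)$.
\end{problem}

\section{Clocked Bandit Greedy (\CBG) Algorithm}

We first describe the learner on board each robot, and then how the team feeds it.

\subsection{The Surplus Mirror Descent (\SMD) Algorithm for One Robot}

Fix $\eps\in(0,1/2]$ and set
\[
m=\min\{K,1/\eps\},\quad \tau_K=-K\ln(1-1/K),\quad \tau=(1-\eps)\tau_K,\quad \kappa=(1-\eps/2)(1-1/K)\tau_K.
\]
Then $\alpha_K=1-e^{-\tau_K}$ and $\Lambda(\eps)=Km\ln m+K\sqrt{m/\eps}$. For $x\in[0,1]$, define
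\[
p(x)=\frac1K+\kappa\Big(x-\frac1K\Big),\qquad
u(x)=\frac{-\ln(1-p(x))}{\tau},\qquad
b(x)=\eps\Big(x+\frac1K\Big)+\Big(x-\frac1K\Big)^2.
\]
Let $\psi$ satisfy $\psi''=30/(p\,b)$ on $[0,1]$. For probability vectors $x,y$, its Bregman divergence is
\[
D_\psi(y,x)=\sum_a\big[\psi(y_a)-\psi(x_a)-\psi'(x_a)(y_a-x_a)\big].
\]

\begin{algorithm}[H]
\caption{Surplus Mirror Descent (\SMD).}
\begin{algorithmic}[1]
\STATE $x_1\gets(1/K,\dots,1/K)$;
\FOR{$t=1,2,\dots$}
\STATE \textbf{output} $x_t$; \textbf{receive} an action $a_t$ and a reward $r_t\in[0,1]$;
\STATE $x_{t+1}\gets$ the probability vector $y$ that maximizes $r_t\,y_{a_t}/u(x_{t,a_t})-D_\psi(y,x_t)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The team analysis credits action $a$ with weight $u(x_a)$, which exceeds $x_a$ by a \emph{surplus} of at least $b(x_a)/12$. The regularizer is chosen so that one update raises $x_a$ by no more than this surplus. As a result, the usual variance term of mirror descent disappears.

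\begin{theorem}[Performance Guarantee of \SMD]\label{th:smd}
For every input sequence, and every action sequence $o_1,\dots,o_T$ with $P$ changes,
\[
\sum_{t=1}^T\frac{r_t\,\one(a_t=o_t)}{u(x_{t,a_t})}-\sum_{t=1}^Tr_t\le960\,\Lambda(\eps)\,(P+1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:smd}.

\subsection{The \CBG{} Algorithm}

As in \BSG, each robot is rewarded for its marginal gain over the robots before it. In \CBG, random clocks determine the order, and the gains of early robots are discounted.

\begin{algorithm}[H]
\caption{Clocked Bandit Greedy (\CBG) with parameter $\eps$.}
\begin{algorithmic}[1]
\STATE Each robot starts its own copy of \SMD;
\FOR{$t=1,2,\dots$}
\STATE each robot $i$ gets $x^{(i)}$ from its copy and draws $a_{i,t}$, choosing $a\in\V_i$ with probability $p(x^{(i)}_a)$;
\STATE each robot $i$ draws an exponential clock $z_i$ of rate $u(x^{(i)}_{a_{i,t}})$, conditioned on $z_i\le\tau$;
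\STATE the robots \textbf{execute} $A_t$;
\STATE each robot $i$ gives its copy $a_{i,t}$ and $r_{i,t}=e^{z_i-\tau}f_t\big(a_{i,t}\,\big|\,\{a_{j,t}:z_j<z_i\}\big)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The draws of different robots are independent.

\section{Performance Guarantees of \CBG}

\subsection{Computational Complexity of \CBG}\label{sec:complexity}

\begin{proposition}[Computational Complexity]
At each step, the team sorts $N$ clocks. Each robot makes one function evaluation and solves one separable convex program in $K$ variables.
\end{proposition}

Indeed, the marginal gains are differences between the values of $f_t$ on the $N$ prefixes of the clock order. The convex program reduces to a monotone scalar equation for the multiplier of $\sum_ay_a=1$. We treat its solution as exact.

\subsection{Approximation Performance of \CBG}

\begin{definition}[Tracking Regret and Number of Changes~\cite{bsg,osg}]
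For a ratio $\alpha\in(0,1]$,
\[
R_T^\alpha\triangleq\alpha\sum_{t=1}^Tf_t(O_t)-\sum_{t=1}^Tf_t(A_t),\qquad
\Delta(T)\triangleq\sum_{t=1}^{T-1}\sum_{i=1}^N\one(o_{i,t}\ne o_{i,t+1}).
\]
\end{definition}

\begin{theorem}[Approximation Performance]\label{th:upper}
For all $N\ge1$, $K\ge2$, $\eps\in(0,1/2]$, and $T$, and in every environment, \CBG{} satisfies
\[
\E R_T^{\alpha_K-\eps}\le960\,\Lambda(\eps)\,\big(\E\Delta(T)+N\big).
\]
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$ and simultaneously for all $T$,
\[
R_T^{\alpha_K-2\eps}\le960\,\Lambda(\eps)\,\big(\Delta(T)+N\big)+\frac{2NKm}{\eps}\ln\frac1\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It does not use the optimality of $O_t$, so the theorem also holds for any comparators fixed before the draws of their step.

\begin{remark}[Comparison with \BSG]
Since $\alpha_K>5/8$, the choice $\eps=1/16$ gives
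$R_T^{1/2}=O\big(K\Delta(T)+KN\ln(e/\delta)\big)$
for all $T$, with probability at least $1-\delta$. Also $R_T^{1/2}\le NT$ always. When $NT\ge K(\Delta+N)$, the expected bound is smaller than \eqref{eq:old} by a factor of order at least $\sqrt{NT/(K(\Delta+N))}$.
\end{remark}

\subsection{Optimality of \CBG}

\begin{theorem}[Lower Bound]\label{th:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $K\ge3$, $0<\eps\le\alpha_K-1/2$, $Q\ge1$, and
\begin{equation}\label{eq:large}
N\ge C\eps^{-2}\ln(QK/\eps).
\end{equation}
There is an environment, in which each $f_t$ has a unique best joint action, such that every algorithm making at most $Q$ evaluations per step satisfies, for all $T$,
\[
\E R_T^{\alpha_K-\eps}\ge c\,\big(\eps NT+\Lambda(\eps)\,\E\Delta(T)\big).
\]
\end{theorem}

The proof is in Appendices~\ref{app:hide} and~\ref{app:lower}. The algorithm's computation is unrestricted, and \eqref{eq:large} allows $Q$ to be exponential in $\eps^2N$. The theorem rules out every guarantee of the form $c\Lambda(\eps)\E\Delta(T)+o(T)$.

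Fix $Q\ge N$. Define the \emph{minimax regret} $\mathcal R^\star(\alpha,T,D)$ as the infimum, over algorithms with at most $Q$ evaluations per step, of the supremum of $\E R_T^\alpha$ over environments in which $\E\Delta(T)\le D$.

\begin{corollary}[Minimax Tracking Regret]\label{cor:minimax}
Let $K\ge3$.
\begin{itemize}
\item[(i)] For all $N$, $T$, and $D\ge0$, $\ \mathcal R^\star(1/2,T,D)=\Theta(\min\{NT,\,K(D+N)\})$.
\item[(ii)] Let $\alpha\in[1/2,\alpha_K]$ and $D\ge2N$. Let $\eps_\star$ be the least positive $\eps\in[\alpha_K-\alpha,\,\alpha_K-1/2]$ with $\eps NT\ge\Lambda(\eps)D$, or $\alpha_K-1/2$ if there is none. If \eqref{eq:large} holds for $\eps_\star$, then
\[
\mathcal R^\star(\alpha,T,D)=\Theta\big(\min\{NT,\ \Lambda(\eps_\star)D\}\big).
\]
The upper bound holds without \eqref{eq:large}.
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Under the hypotheses of (ii), three special cases are:
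\begin{center}
\begin{tabular}{llll}
\toprule
Ratio & Horizon & $\eps_\star$ & Minimax regret\\
\midrule
$1/2$ & $NT\ge DK$ & $\Theta(1)$ & $\Theta(DK)$\\
$1-1/e$ & $NT\ge CDK^3\ln K$ & $\Theta(1/K)$ & $\Theta(DK^2\ln K)$\\
$\alpha_K$ & $NT\ge D(K\ln K)^3$ & $\Theta\big(K(D/(NT))^{2/3}\big)$ & $\Theta\big(KD^{2/3}(NT)^{1/3}\big)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

\head{Summary} In Problem~\ref{pr}, a change of one optimal action costs $\Theta(\Lambda(\eps))$ at ratio $\alpha_K-\eps$. \CBG{} attains this cost with the same number of evaluations as \BSG.

\head{Limitations} (i) The lower bounds require $K\ge3$. Above ratio $1/2$, the minimax statement also requires a large team and $D\ge2N$. (ii) At ratio $\alpha_K$, choosing $\eps_\star$ requires the rate $D/(NT)$. (iii) \CBG{} needs team-wide communication. (iv) The constants are not optimized, and we report no simulations.

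\head{Future Work} The environment of Theorem~\ref{th:lower} reacts to the robots. We do not know whether changes are cheaper in oblivious environments, nor what their exact cost is for small teams.

\appendices

\section{Proof of Theorem~\ref{th:smd}}\label{app:smd}

\head{The surplus} We have $\tau\le\tau_K\le2\ln2<1.4$ and
\[
(1-1/K)\tau_K=1-\sum_{j\ge1}\frac{K^{-j}}{j(j+1)}\in\Big[\ln2,\ 1-\frac1{2K}\Big].
\]
Hence $1/2\le\kappa\le1-1/(2m)$. On $[0,1]$, it follows that $p<1$ and
\begin{equation}\label{eq:basic}
p(x)\ge\frac12\Big(x+\frac1{mK}\Big),\qquad
b(x)\le\frac32x+\frac2{mK}\le4p(x),\qquad
\frac1{u(x)}\le\frac{1.4}{p(x)}.
\end{equation}
The second derivative of $v\mapsto-\ln(1-v)$ is at least $1$. Expanding at $v=1/K$ gives
\[
\tau u(x)\ge\frac{\tau_K}K+\frac{\kappa(x-1/K)}{1-1/K}+\frac{\kappa^2}2\Big(x-\frac1K\Big)^2
=\tau x+\frac{\eps\tau_K}2\Big(x+\frac1K\Big)+\frac{\kappa^2}2\Big(x-\frac1K\Big)^2.
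\]
Since $\kappa^2/(2\tau)\ge1/12$, we obtain
\begin{equation}\label{eq:surplus}
u(x)\ge x+b(x)/12.
\end{equation}

\head{One update} Write $x=x_t$, $x^+=x_{t+1}$, $a=a_t$, and $g=r_t/u(x_a)$. First-order optimality gives, for every probability vector $y$,
\begin{equation}\label{eq:foc}
g\,(y_a-x_a^+)\le\sum_{a'}\big(\psi'(x_{a'}^+)-\psi'(x_{a'})\big)(y_{a'}-x_{a'}^+)
=D_\psi(y,x)-D_\psi(y,x^+)-D_\psi(x^+,x).
\end{equation}
We claim that $x_a^+\le x_a+b(x_a)/12$. Suppose not. For $y=x$, every summand in \eqref{eq:foc} is non-positive. Keeping only summand $a$ gives
\[
\psi'(x_a^+)-\psi'(x_a)\le g\le1.4/p(x_a).
\]
On $[x_a,x_a+b(x_a)/12]$, we have $p\le\frac43p(x_a)$ by \eqref{eq:basic}, and $b\le\frac54b(x_a)$ because $b'\le5/2$. So the integral of $\psi''$ over this interval is at least $1.5/p(x_a)$, a contradiction.

The claim and \eqref{eq:surplus} give $gx_a^+\le r_t$. Taking for $y$ the point mass $y_t$ at $o_t$ in \eqref{eq:foc} yields
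\[
g\,\one(a_t=o_t)-r_t\le D_\psi(y_t,x_t)-D_\psi(y_t,x_{t+1}).
\]
This telescopes on each of the $P+1$ intervals on which $o_t$ is constant. Since $0\le D_\psi(y,x)\le(\psi'(1)-\psi'(0))\sum_a|y_a-x_a|$, it remains to show that $\psi'(1)-\psi'(0)\le480\Lambda(\eps)$.

\head{The range of $\psi'$} Substituting $x=v/K$ and using \eqref{eq:basic},
\[
\psi'(1)-\psi'(0)\le60K^2\int_0^\infty\frac{dv}{(v+1/m)\,[\eps K(v+1)+(v-1)^2]}.
\]
Note that $\max\{\eps K,1\}=K/m$. We split the integral into three parts.
\begin{itemize}
\item On $[0,1/2]$, the square bracket is at least $K/(4m)$. This part is at most $(4m/K)\ln(1+m/2)\le(4m/K)\ln m$.
\item On $[1/2,2]$, the integrand is at most $2/(\eps K+(v-1)^2)$. This part is at most $\min\{3/(\eps K),\,2\pi/\sqrt{\eps K}\}\le(2\pi/K)\sqrt{m/\eps}$.
\item On $[2,\infty)$, the square bracket is at least $vK/(2m)$. This part is at most $m/K\le\sqrt{m/\eps}/K$.
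\end{itemize}
The total is at most $8\Lambda(\eps)/K^2$. \qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Fix a step $t$. Condition on the past and on $(f_t,O_t)$, and drop the index $t$. Let
\[
S(z)=\{a_j:z_j\le z\},\qquad S_{-i}(z)=S(z)\setminus\V_i,\qquad u_{i,a}=u(x_a^{(i)}),
\]
and define
\[
X=\sum_i\frac{r_i\,\one(a_i=o_i)}{u_{i,a_i}}+\int_0^\tau e^{z-\tau}f(S(z))\,dz .
\]

\head{Upper bound on $X$} The marginal gains of the robots with $z_i\le z$ add up to $f(S(z))$. Also $e^{z_i-\tau}=1-\int_{z_i}^\tau e^{z-\tau}dz$. Therefore
\[
\sum_ir_i=f(A)-\int_0^\tau e^{z-\tau}f(S(z))\,dz.
\]
Applying Theorem~\ref{th:smd} to each robot shows that, on every realization and for every $T$,
\begin{equation}\label{eq:path}
\sum_{t\le T}\big(X_t-f_t(A_t)\big)\le960\Lambda(\eps)(\Delta(T)+N).
\end{equation}

\head{Lower bound on $\E X$} Since $p=1-e^{-\tau u}$, the pair $(a_i,z_i)$ has density $u_{i,a}e^{-zu_{i,a}}$ at $(a,z)\in\V_i\times[0,\tau]$. In particular, the event $o_i\notin S(z)$ has probability $e^{-zu_{i,o_i}}$. It is independent of $S_{-i}(z)$. Thus
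\begin{align*}
\E\frac{r_i\one(a_i=o_i)}{u_{i,a_i}}
&=\int_0^\tau e^{z-\tau}e^{-zu_{i,o_i}}\,\E f(o_i\,|\,S_{-i}(z))\,dz\\
&=\int_0^\tau e^{z-\tau}\,\E\big[\one(o_i\notin S(z))f(o_i\,|\,S_{-i}(z))\big]dz
\ \ge\int_0^\tau e^{z-\tau}\,\E f(o_i\,|\,S(z))\,dz,
\end{align*}
where the inequality is submodularity. For every $S$, we have $f(S)+\sum_if(o_i\,|\,S)\ge f(S\cup O)\ge f(O)$. Hence
\begin{equation}\label{eq:mean}
\E X\ge(1-e^{-\tau})f(O)\ge(\alpha_K-\eps)f(O),
\end{equation}
using $e^{-\tau}-e^{-\tau_K}\le\eps\tau_Ke^{-\tau_K/2}\le\eps$. Together, \eqref{eq:path} and \eqref{eq:mean} prove the first claim.

\head{High probability} By \eqref{eq:basic}, $0\le X\le4NKm$. Let $\lambda=\eps/(2NKm)$. For $0\le v\le2\eps$, we have $e^{-v}\le1-(1-\eps)v$. So \eqref{eq:mean} gives $\E e^{-\lambda X}\le e^{-\lambda(\alpha_K-2\eps)f(O)}$. Therefore
\[
\exp\Big(\lambda\sum_{t\le T}\big[(\alpha_K-2\eps)f_t(O_t)-X_t\big]\Big)
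\]
is a non-negative supermartingale starting at $1$. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. Combining this with \eqref{eq:path} proves the second claim. \qed

\section{A Submodular Function That Hides Its Maximizer}\label{app:hide}

The auxiliary symbols of this appendix and the next are unrelated to those of \CBG. Let $h_\beta(s)=1-(1-\beta s)^{1/\beta}$. In the application, $q_a$ will be the probability, given what the robots have seen, that action $a$ is optimal.

\begin{lemma}\label{lem:hide}
There are absolute constants $\theta_0,c>0$ and $C\ge1$ with the following property. Let $0<\theta\le\theta_0$ and $0<\beta\le2/5$. For each $a\in\V$, let $\xi_a\in[1/2,5/4]$ and $q_a\in[0,2/5]$, with $\theta_a\triangleq q_a-\beta\in[-\theta,\theta]$. Given a joint action $O$, define the vectors in $\mathbb R^2$
\[
v_a=\frac{\xi_a}N(1,\theta_a),\qquad w(S)=\sum_{a\in S}v_a,\qquad \zeta(S)=\sum_{a\in S\setminus O}\frac{v_a}{1-q_a}.
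\]
If $\|w(O)-(1,0)\|\le\theta^2$, then there is a set function $\Phi$ such that $N\Phi/C$ is admissible and:
\begin{itemize}
\item[(a)] $O$ is the unique best joint action for $\Phi$, and $\Phi(O)\ge1-C\theta^2$;
\item[(b)] if $S$ is a subset of a joint action and $\|w(S)-\zeta(S)\|\le c\theta^2$, then
\[
\Phi(S)=G(w(S))\le h_\beta(w_1(S))+C\theta\,|w_1(S)-1|+C\theta^2,
\]
where the function $G$ depends only on $\beta$ and $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
Extend $w$ and $\zeta$ linearly to $y\in[0,1]^\V$, and write $\zeta=(s,d)$ and $\partial_a=\partial/\partial y_a$. Then $|w_2|\le\theta w_1$ and $|d|\le\theta s$. We construct a $C^2$ function $\Phi$ on the cube with $\partial_a\Phi\ge0$ and $\partial_a\partial_{a'}\Phi\le0$. Its restriction to the vertices is then non-decreasing and submodular.

Call a function \emph{negligible} on a region if, there, it is $O(\theta^2)$, its first partials are $O(\theta^2/N)$, and its second partials are $O(\theta^2/N^2)$. Throughout, $\theta_0$ is taken small enough.

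\head{Step 1: The function the robots will see} Write $h=h_\beta$. For $s\in[0,2]$, set
\[
k(s)=h'(s)\int_1^s\frac{dv}{1-\beta v},\qquad H(s,d)=h(s)+d\,k(s).
\]
Differentiation gives
\begin{equation}\label{eq:ode}
h+(1-\beta s)h'=1,\qquad (1-\beta s)k'+(1-\beta)k=h'.
\end{equation}
On $[0,2]$, we have $1-\beta s\ge1/5$ and $(1-\beta s)^{1/\beta}\ge5^{-5/2}$. Also
\[
h^{(j)}(s)=(-1)^{j-1}(1-\beta s)^{1/\beta-j}\prod_{l=1}^{j-1}(1-l\beta).
\]
So $h'$, $-h''$, and $h'''$ are $\Omega(1)$, while $h$, $k$, and their first four derivatives are $O(1)$, uniformly in $\beta$. Where $w_1\le2$,
\begin{equation}\label{eq:Hsub}
\partial_a\partial_{a'}H(w)=\frac{\xi_a\xi_{a'}}{N^2}\big(h''(w_1)+O(\theta)\big)\le0 .
\end{equation}

\head{Step 2: A function maximized at $O$} For $o\in O$ and $s\le2$, let
\[
\Gamma_o=\nabla H(\zeta)\cdot(1,\theta_o)=h'(s)+d\,k'(s)+\theta_ok(s).
\]
It depends only on the coordinates outside $O$. For $a,a'\notin O$,
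\[
\Gamma_o=h'(s)+O(\theta),\quad
\partial_a\Gamma_o=(\partial_as)(h''(s)+O(\theta))\le0,\quad
\partial_a\partial_{a'}\Gamma_o=(\partial_as)(\partial_{a'}s)(h'''(s)+O(\theta))\ge0.
\]
Choose a convex, non-decreasing $C^2$ function $M$ that is the identity on $[h'(1.7),\infty)$ and constant on $(-\infty,h'(1.8)]$. By convexity, this constant is at least $h'(1.8)=\Omega(1)$. Then $M(\Gamma_o)$ equals $\Gamma_o$ for $s\le1.6$, and equals the constant for $1.9\le s\le2$. Extend it by that constant to $s>2$, and define on the whole cube
\[
U(y)=1-\frac1N\sum_{o\in O}\xi_o(1-y_o)M(\Gamma_o).
\]
The signs above show that $0\le\partial_aU\le O(1/N)$ and $\partial_a\partial_{a'}U\le0$ for all $a,a'\in\V$. Moreover, $U(O)=1$ and $U(A)\le1-\Omega(|O\setminus A|/N)$ for every set $A$.

\head{Step 3: The two functions differ by a square} Work on the region $\mathcal Y=\{y:w_1\le1.6,\ s\le1.6\}$. Put
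\[
r=w-\zeta,\qquad n=\sum_{a\notin O}\frac{y_a\xi_a\theta_a^2}{N(1-q_a)},\qquad \iota=w(O)-(1,0).
\]
Substituting $q_a=\beta+\theta_a$ in the definitions gives
\[
r=(1-\beta s-d,\ -\beta d-n)+\iota-\sum_{o\in O}(1-y_o)v_o.
\]
Since $\nabla H(\zeta)=(h'(s)+dk'(s),\,k(s))$, the identities \eqref{eq:ode} yield
\[
H(\zeta)+\nabla H(\zeta)\cdot r=U-d^2k'(s)-n\,k(s)+\nabla H(\zeta)\cdot\iota .
\]
The last three terms are negligible on $\mathcal Y$. Because $H$ is affine in its second argument, Taylor's formula shows that the left side also equals
\[
H(w)+\mu_1r_1^2+2\mu_2r_1r_2,\qquad\text{where}\quad \mu_j=-\int_0^1(1-v)H_{1j}(\zeta+vr)\,dv
\]
and $H_{1j}$ are second partials of $H$. Here $\mu_1=\Omega(1)$. Both $\mu_j$ and their first two derivatives in $(w,\zeta)$ are $O(1)$. Set $X=(\mu_1r_1+\mu_2r_2)/\sqrt{\mu_1}$, so that
\[
\mu_1r_1^2+2\mu_2r_1r_2=X^2-\mu_2^2r_2^2/\mu_1.
\]
The last term is negligible, since $r_2$ is linear in $y$, $r_2=O(\theta)$, and $\partial_ar_2=O(\theta/N)$. Therefore, on $\mathcal Y$,
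\begin{equation}\label{eq:square}
U=H(w)+X^2+E,\qquad E\text{ negligible}.
\end{equation}
Also $X=O(\|r\|)=O(1)$, $\partial_aX=O(1/N)$, and $\partial_a\partial_{a'}X=O(1/N^2)$.

\head{Step 4: Removing the square near zero} Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[-\theta^2,\theta^2]$, and zero outside $[-2\theta^2,2\theta^2]$. Define $Z$ by $Z''=2\chi$ and $Z(0)=Z'(0)=0$. Then $Z(x)=x^2$ for $|x|\le\theta^2$, and $|Z'|\le4\theta^2$. Consequently $Z(X)=O(\theta^2)$, $\partial_aZ(X)=O(\theta^2/N)$, and
\[
\partial_a\partial_{a'}Z(X)=\chi(X)\,\partial_a\partial_{a'}(X^2)+\big(Z'(X)-2\chi(X)X\big)\partial_a\partial_{a'}X
=\chi(X)\,\partial_a\partial_{a'}(X^2)+O(\theta^2/N^2).
\]
Fix a smooth $\rho:\mathbb R\to[0,1]$ that is $1$ on $(-\infty,1.3]$ and $0$ on $[1.5,\infty)$. Let $J=\rho(w_1)\rho(s)$ and
\[
\Phi_0=U-J\,(Z(X)+E),
\]
with $\Phi_0=U$ outside $\mathcal Y$. By the product rule and \eqref{eq:square}, on $\mathcal Y$,
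\begin{align*}
\partial_a\Phi_0&=\partial_aU+O(\theta^2/N),\\
\partial_a\partial_{a'}\Phi_0&=(1-J\chi(X))\,\partial_a\partial_{a'}U+J\chi(X)\,\partial_a\partial_{a'}H(w)+O(\theta^2/N^2).
\end{align*}
By Step 2 and \eqref{eq:Hsub}, only the error terms can have the wrong sign. Define
\[
\Phi=\Phi_0+C_1\theta^2(1-e^{-w_1}),\qquad G(w)=H(w)+C_1\theta^2(1-e^{-w_1}).
\]
The added term has positive first partials and negative second partials everywhere. On $\mathcal Y$, their magnitudes are $\Omega(C_1\theta^2/N)$ and $\Omega(C_1\theta^2/N^2)$. For a large absolute $C_1$, they dominate the errors. Thus $0\le\partial_a\Phi\le O(1/N)$ and $\partial_a\partial_{a'}\Phi\le0$ on the cube.

For (a), $\Phi-U$ is $O(\theta^2)$ and has partials $O(\theta^2/N)$. A joint action that differs from $O$ in $j\ge1$ robots therefore loses at least $\Omega(j/N)-O(\theta^2j/N)>0$.

For (b), we have $w_1\le5/4$. For small $c$, the hypothesis gives $s\le1.3$ and $|X|\le\theta^2$. So $J=1$ and $Z(X)=X^2$, and \eqref{eq:square} gives $\Phi=G(w)$. The bound on $G$ follows from $|w_2|\le\theta w_1$ and $k(1)=0$. Finally, (b) with $S=\emptyset$ gives $\Phi(\emptyset)=G(0,0)=0$.
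\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Let $B\ge\max\{1000,6/\theta_0\}$ be an absolute constant, to be fixed in Step 3. Write $\Lambda=\Lambda(\eps)$.

\head{Step 0: Large $\eps$} Every $n_0=\lfloor K/3\rfloor\ge K/5$ steps, draw a fresh uniform joint action $O$, and use $f_t(S)=|S\cap O|$. Within one such block, condition on the earlier blocks, the algorithm's randomness, and the other robots' optimal actions. Then robot $i$ follows a fixed sequence until it first hits $o_i$. So it hits $o_i$ during the block with probability at most $n_0/K\le1/3$. For all $N$ and $Q$, this gives
\begin{equation}\label{eq:modular}
\E R_T^{1/2}\ge NT/6,\qquad \Delta(T)\le5NT/K.
\end{equation}
If $\eps>B^{-2}$, then $\Lambda=O(K)$ and the theorem follows. From now on, $\eps\le B^{-2}$.

\head{Step 1: The environment} Take $\gamma\in[B\eps,1/B]$, to be chosen in Step 5. For each robot, the environment keeps an optimal action $o$ and a probability vector $\pi$ on that robot's actions. We omit the robot's index when possible. The entries of $\pi$ stay in a window $[\ell_-,\ell_+]$ of one of two kinds:
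\begin{itemize}
\item \emph{narrow}, if $K\gamma<B$: $\ \ell_\pm=(1\pm\omega)/K$, where $\omega=\frac1{10}\sqrt{K\gamma/B}$;
\item \emph{wide}, if $K\gamma\ge B$: $\ \ell_-=\gamma/K$ and $\ell_+=4/K$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:window}
\pi_a\ge\gamma/K,\qquad \sum_a(\pi_a-1/K)^2\le4\gamma/B .
\end{equation}
Time is split into blocks of length $T_0=\lceil\Lambda/\eps\rceil$. At the start of each block, every $\pi$ is reset to uniform and every $o$ is drawn afresh from it. Each step then has three parts.

\emph{Signs.} Let $\eta_a=(\gamma/K)\one(\pi_a\le2/K)$ and $\eta=\sum_a\eta_a\in[\gamma/2,\gamma]$. Given the optimal actions, draw independent signs $\sigma_a\in\{\pm1\}$ with
\[
\Pr(\sigma_a=\pm1\mid o=a)=\frac{\pi_a\pm\eta_a}{2\pi_a},\qquad
\Pr(\sigma_a=\pm1\mid o=a')=\frac{1-\pi_a\mp\eta_a}{2(1-\pi_a)}\quad(a'\ne a).
\]
Set
\[
q_a=\pi_a+\eta_a\sigma_a,\qquad
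\nu_a=\frac18\Big(\frac{\eta_a}{\pi_a}+\eta\Big)\in\Big[\frac\gamma{16},\frac14\Big],\qquad
\xi_a=1-\nu_a+\frac{\sigma_a}4 .
\]
If $o$ has law $\pi$, then each $\sigma_a$ is uniform and $\Pr(o=a\mid\sigma_a)=q_a$. Under this law, since $\sum_a\pi_a\nu_a=\eta/4$,
\begin{align}
\E\xi_o&=\sum_a\E[q_a\xi_a]=\sum_a\big[\pi_a(1-\nu_a)+\eta_a/4\big]=1,\label{eq:one}\\
\E[\xi_oq_o]&=\sum_a\E[q_a^2\xi_a]=\sum_a\big[(\pi_a^2+\eta_a^2)(1-\nu_a)+\pi_a\eta_a/2\big]\le\frac1K+\gamma\Big(\frac5B+\frac1{2K}\Big).\label{eq:two}
\end{align}
Let $\beta$ be the average of $\E[\xi_oq_o]$ over the robots. It is a function of the vectors $\pi$ alone. In the narrow case, $\nu_a\ge\frac\gamma8(\frac1{1.1}+1)>0.238\gamma$ and $5/B+1/(2K)<0.172$. In the wide case, $\nu_a\ge\gamma/16$ and $5/B+1/(2K)\le6/B$. In both cases,
\begin{equation}\label{eq:beta}
\beta\le1/K+\tfrac34\nu_a\qquad\text{for every }a\in\V.
\end{equation}

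\emph{Objective.} Put $\theta=6\sqrt{\gamma/B}\le6/B$. By \eqref{eq:window}, every $q_a$ is within $\theta/2$ of $1/K$. So is $\beta>0$, because \eqref{eq:one} makes it a weighted mean of such values. Thus Lemma~\ref{lem:hide} applies whenever $\|w(O)-(1,0)\|\le\theta^2$. In that event, use $f_t=c_0N\Phi$, where $c_0=1/C$ with $C$ from the lemma. Otherwise use $f_t(S)=|S\cap O|$. Either way, $O$ is the unique best joint action.

\emph{Update and repair.} After a robot executes $a$, form the Bayes update
\[
\pi'_a=q_a,\qquad \pi'_{a'}=\pi_{a'}\frac{1-q_a}{1-\pi_a}\quad(a'\ne a).
\]
Lower each entry above $\ell_+$ to $\ell_+$, giving the mass to entries below $1/K$. Then raise each entry below $\ell_-$ to $\ell_-$, taking the mass from entries above $1/K$. Use a fixed rule under which no entry crosses $1/K$. This is possible because the total excess above $1/K$ equals the total deficit below it. Call the result $\pi^+$. Finally, move $o$ by the transition kernel of a maximal coupling of $\pi'$ with $\pi^+$, independently across robots, and replace $\pi$ by $\pi^+$.

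\head{Step 2: An idealized block} Consider the first $T_1\le T_0$ steps of a block. In the \emph{ideal run}, every evaluation of a set $S$ is answered by $c_0NG(w(S))$. Everything else, including all random draws, is as in the real run. Let the \emph{record} consist of the algorithm's random seed, the earlier blocks, and the signs of the actions executed so far in this block. The record determines the vectors $\pi$, the ideal answers, and the algorithm's choices.

In the ideal run, given the record at the start of a step, the robots' optimal actions are independent with laws $\pi$. This follows by induction. Revealing one sign per robot preserves independence and gives the laws $\pi'$, and the kernels turn these into $\pi^+$.

Let $\bar\nu=\frac1N\sum_{a\in A_t}\nu_a$. Call step $t$ \emph{good} if, with $c$ from Lemma~\ref{lem:hide},
\[
\|w(O)-(1,0)\|\le\theta^2,\qquad |w_1(A_t)-(1-\bar\nu)|\le\theta^2,\qquad \|w(S)-\zeta(S)\|\le c\theta^2,
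\]
where $S$ ranges over $A_t$ and the evaluated sets. Given the record at the start of the step, $w(O)$ and $w_1(A_t)$ are sums of $N$ independent terms of size $O(1/N)$. Their means are $(1,0)$ and $1-\bar\nu$, by \eqref{eq:one}, the definition of $\beta$, and the uniformity of the signs. Given also the signs of $A_t$, all evaluated sets are determined, and
\[
w(S)-\zeta(S)=\sum_{a\in S}\frac{\one(a\in O)-q_a}{1-q_a}\,v_a
\]
is a sum of at most $N$ independent centered terms of size $O(1/N)$. By Hoeffding's inequality and $\theta^2\ge\eps$, some step of the block fails to be good with probability
\begin{equation}\label{eq:fail}
p_{\rm bad}=O(T_0Q)\,e^{-\Omega(\eps^2N)}.
\end{equation}
If all steps are good, Lemma~\ref{lem:hide}(b) shows that the real and ideal runs coincide.

\head{Step 3: Good steps incur regret} For $s\in[0,1]$ and $\beta\in(0,1)$, the function
\[
L(\beta,s)=-\ln(1-h_\beta(s))=\sum_{j\ge1}\beta^{j-1}s^j/j
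\]
satisfies $0\le\partial_\beta L\le1/(1-\beta s)=\partial_sL$. With \eqref{eq:beta}, this gives
\[
h_\beta(1-\bar\nu)\le h_{1/K+3\bar\nu/4}(1-\bar\nu)\le h_{1/K}(1-\bar\nu/4)\le\alpha_K-\frac{\bar\nu}{4e}.
\]
The last inequality uses concavity and $h_{1/K}'(1)=(1-1/K)^{K-1}\ge1/e$. By Lemma~\ref{lem:hide}, on a good step,
\[
(\alpha_K-\eps)\Phi(O)-\Phi(A_t)\ge\frac{\bar\nu}{4e}-O(\theta\bar\nu+\theta^2+\eps),
\]
with a constant independent of $B$. Since $\theta\le6/B$, $\theta^2=36\gamma/B$, $\eps\le\gamma/B$, and $\gamma\le16\bar\nu$, the error is $O(\bar\nu/B)$. Fix $B$ so large that the right side is at least $\bar\nu/20$. Then
\begin{equation}\label{eq:stepregret}
(\alpha_K-\eps)f_t(O)-f_t(A_t)\ge\frac{c_0}{20}\sum_{a\in A_t}\nu_a .
\end{equation}
Define, in the ideal run,
\begin{equation}\label{eq:W}
W=\E\sum_{t\le T_1}\sum_{a\in A_t}\nu_a\ \ge\ \gamma NT_1/16\ \ge\ \eps NT_1 .
\end{equation}

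\head{Step 4: Changes are rare} We show that the expected number of changes in the ideal run is at most $W/\lambda$, where
\begin{equation}\label{eq:price}
\lambda=\frac{K\omega}{16\gamma}\quad\text{(narrow)},\qquad
\lambda=\frac{K\ln(1/\gamma)}{128\gamma}\quad\text{(wide)}.
\end{equation}
Fix a robot. Given the record, the probability that $o$ changes is the total variation distance between $\pi'$ and $\pi^+$. This is at most the mass moved by the repair. For a convex $\varphi$, let $\Pi(\pi)=\sum_a\varphi(\pi_a)$. The repair lowers $\Pi$ by at least
\[
g=\min\{\varphi'(\ell_+)-\varphi'(1/K),\ \varphi'(1/K)-\varphi'(\ell_-)\}
\]
per unit of mass moved. The block starts at the minimizer of $\Pi$, so the total decrease from repairs is at most the total increment from Bayes updates. It therefore suffices to prove $I/g\le\nu_a/\lambda$, where $I$ is the conditional mean of $\Pi(\pi')-\Pi(\pi)$ when $a$ is executed.

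If $\eta_a=0$, then $I=0$. Otherwise $\eta_a=\gamma/K$. With a uniform sign, entry $a$ moves by $\pm\eta_a$, and each other entry $a'$ moves by $\mp\eta_a\pi_{a'}/(1-\pi_a)$.

\emph{Narrow window.} Take $\varphi(x)=x^2$. Then $g=2\omega/K$ and $I\le2\eta_a^2$. So $I/g\le\gamma^2/(K\omega)\le\nu_a/\lambda$.

\emph{Wide window.} Let $L_0=\ln(1/\gamma)\le K$, and take
\[
\varphi(x)=x\ln x+\tfrac12KL_0\max\{x-3/K,\,0\}^2.
\]
Then $g=L_0$. Here $\pi_a\le2/K\le1/2$. The term $x\ln x$ contributes to $I$ the mean relative entropy of $\pi'$ from $\pi$. Bounding it by the $\chi^2$-divergence gives at most
\[
\frac{\eta_a^2}{\pi_a}+\frac{\eta_a^2}{1-\pi_a}\le\frac{2\eta_a^2}{\pi_a}.
\]
Entry $a$ stays at most $3/K$. The second term of $\varphi$ has a $KL_0$-Lipschitz derivative, so it contributes at most
\[
\frac{KL_0}2\sum_{a'\ne a}\frac{\eta_a^2\pi_{a'}^2}{(1-\pi_a)^2}\le8L_0\eta_a^2\le8\gamma\eta_a\le16\eta\,\eta_a .
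\]
Thus $I\le16\eta_a(\eta_a/\pi_a+\eta)=128(\gamma/K)\nu_a$, as required.

\head{Step 5: Choosing $\gamma$} We can ensure $\lambda=\Omega(\Lambda)$.
\begin{itemize}
\item If $K\eps\ge1$, take $\gamma=B\eps$. The window is wide and $\ln(1/\gamma)\ge\frac12\ln(1/\eps)$. So $\lambda=\Omega((K/\eps)\ln(1/\eps))$.
\item If $K\eps<1$, the choice $\gamma=B\eps$ gives a narrow window and $\lambda=\Omega(K^{3/2}/\sqrt\eps)$. This suffices when $K<B^2$. When $K\ge B^2$, the choice $\gamma=B/K$ is also allowed. It gives a wide window and $\lambda=\Omega(K^2\ln K)$. Take the choice with the larger $\lambda$.
\end{itemize}

\head{Step 6: The real run} Both $T_0$ and $\Lambda$ are bounded by fixed powers of $K/\eps$. For a large enough constant in \eqref{eq:large}, \eqref{eq:fail} therefore gives $p_{\rm bad}\le c_0\eps/(80\Lambda)$. On any realization, the regret of the block is at least $-NT_1$, and it has at most $NT_1$ changes. By \eqref{eq:stepregret} and \eqref{eq:W}, its expected regret is at least
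\[
c_0W/20-2p_{\rm bad}NT_1\ge c_0W/40.
\]
Its expected number of changes is at most $W/\lambda+p_{\rm bad}NT_1=O(W/\Lambda)$. The reset after a complete block adds at most $N\le W/\Lambda$ changes, by \eqref{eq:W} and the choice of $T_0$.

Let $W_{\rm tot}$ be the sum of $W$ over the blocks up to time $T$. We have shown that
\[
\E R_T^{\alpha_K-\eps}=\Omega(W_{\rm tot}),\qquad W_{\rm tot}\ge\eps NT,\qquad W_{\rm tot}=\Omega(\Lambda\,\E\Delta(T)),
\]
which proves the theorem. \qed

\section{Proof of Corollary~\ref{cor:minimax}}\label{app:cor}

An environment can \emph{stop} by setting $f_t\equiv0$ and keeping its last $O_t$. This adds neither regret nor changes.

\head{Part (i)} The upper bound follows from Theorem~\ref{th:upper} with $\eps=1/8$ and from $R_T^\alpha\le NT$. For the lower bound, run the environment of \eqref{eq:modular} for at most $\lfloor D/N\rfloor+1$ blocks and then stop. It makes at most $D$ changes. Since $N(\lfloor D/N\rfloor+1)\ge(D+N)/2$, the regret is at least $\frac16\min\{NT,K(D+N)/10\}$.

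\head{Part (ii), upper bound} If no $\eps$ qualifies, then $\Lambda(\eps_\star)D>\eps_\star NT\ge NT/8$, and the bound $NT$ suffices. Otherwise run \CBG{} with $\eps_\star$, and use
\[
R_T^\alpha\le R_T^{\alpha_K-\eps_\star}+(\alpha-\alpha_K+\eps_\star)NT.
\]
The function $\Lambda$ is continuous and decreasing. So either $\eps_\star=\alpha_K-\alpha$ and the last term vanishes, or $\eps_\star NT=\Lambda(\eps_\star)D$. In both cases, Theorem~\ref{th:upper} gives $O(\Lambda(\eps_\star)D)$.

\head{Part (ii), lower bound} Given an algorithm, take the environment of Theorem~\ref{th:lower} for $\eps_\star$, and note that $R_T^\alpha\ge R_T^{\alpha_K-\eps_\star}$. Stop it after the largest $T'\le T$ with $\E\Delta(T')\le D$. If $T'<T$, then $\E\Delta(T')>D-N\ge D/2$, and the regret is $\Omega(\Lambda(\eps_\star)D)$. If $T'=T$, the regret is $\Omega(\eps_\star NT)$, and $\eps_\star NT\ge\min\{NT/8,\Lambda(\eps_\star)D\}$.

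\head{The table} The first row is (i). For the second, $1/(2K)\le\tau_K-1\le1/K$ gives $\alpha_K-(1-1/e)=\Theta(1/K)$, where $\Lambda=\Theta(K^2\ln K)$. For the third, put $\eps_0=K(D/(NT))^{2/3}$. The horizon condition says that $\eps_0\le1/(K\ln^2K)$. Then \eqref{eq:Lambda} gives $\eps_0NT\le\Lambda(\eps_0)D\le2\eps_0NT$. Hence $\eps_\star=\Theta(\eps_0)$, and the regret is $\Theta(\eps_0NT)$. \qed

\end{document}
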